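# The Wisdom of Irrational Crowds: Forecasting in Social Learning with Misinformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Misinformed individuals who pool their beliefs can oscillate forever, even when each would learn the true state alone. This paper asks how well such a society forecasts its signals. For power means of degree $0<p\le1$, the condition that produces oscillation also guarantees forecasts strictly better than those of any single state. Under DeGroot's rule with independent signals, a large society forecasts almost as well as the best mixture of its perceived models, and no other continuous anonymous rule has this property. I find the exact asymptotic worst-case error. It jumps at a critical group size, which is doubly logarithmic in the largest perceived likelihood ratio. On undirected networks, the error has the order of one over the average degree.

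JEL Classification: D83, D85

Keywords: Social learning, model misspecification, group irrationality, forecasting, opinion pooling

> "A foolish consistency is the hobgoblin of little minds."
> —Ralph Waldo Emerson, *Self-Reliance*

## 1 Introduction

A group that never makes up its mind appears to have failed. But when every available theory is wrong, settling on one of them has a cost too. Does a group that keeps wavering predict events worse than its members would alone, or better?

Chen (2024) provides a setting for this question. In each period, individuals update a common belief using private signals that they may misinterpret. They then pool their posteriors by a power mean of degree $p$. Chen introduces the *weighted $p$-entropy* and shows that, for $p>0$, beliefs oscillate forever if no state minimizes it. This can happen when everyone would learn the truth in isolation, an outcome he calls *strong group irrationality*. His analysis concerns beliefs near certainty. It does not say where oscillating beliefs spend their time or what they predict.

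I evaluate the social belief by the forecasts of signals that it induces. By this standard the oscillating society does well.

Section 5 compares society with the best single state. For $0\le p\le1$, its average forecast loss is never larger, and this guarantee fails for every other degree. If $0<p\le1$ and the weighted $p$-entropy has no minimizer, the loss is strictly smaller. This holds for any group size and allows correlated signals.

Section 6 contains the main results, which concern DeGroot's rule ($p=1$) with independent signals. Suppose that perceived log-likelihood ratios are at most $\Lambda$ and that the best mixture of states uses $k$ of them. With $n$ equally weighted individuals, the average squared Hellinger error relative to that mixture is at most $k(\log\Lambda+3/2)/n$. Theorem 2 gives the exact asymptotic worst case:

$$
(k-1)\left(1-\Lambda^{-1/n}\right)\ \text{ above the critical size } n^*=\frac{\log\Lambda}{\log\frac{k}{k-1}},\qquad 1\ \text{ below it.}
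$$

Section 7 shows that DeGroot's rule is the only continuous anonymous rule under which large societies reach the best mixture. The log-linear rule, which Chen shows to be immune to strong group irrationality, therefore fails this test. Section 8 drops the assumption of consensus and characterizes the networks that pass it.

Sections 2 to 4 give examples, the model and its assumptions. Sections 9 and 10 discuss the literature and conclude. The Appendix contains the proofs.

## 2 Examples

**Example 1. (Oscillation corrects overconfidence)** There are two states, $G$ and $B$, and two signals, $g$ and $b$. The true state is $G$. Each of $n$ individuals independently sees $g$ with probability $0.6$, but believes that the signal matches the state with probability $0.9$. Alone, she learns that the state is $G$. From then on she assigns probability close to $0.9$ to an event of frequency $0.6$.

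Now let the individuals average their posteriors every period. For $n=2$, the weighted $1$-entropy of $B$ against $G$ is
$$0.48\log(41/9)-0.2\log 9>0.$$
By Jensen's inequality it is nondecreasing in $n$, and that of $G$ against $B$ is also positive. So beliefs oscillate for every $n\ge2$.

Yet the belief that gives $G$ probability $5/8$ forecasts $g$ with probability exactly $0.6$. Theorem 1 implies that the long-run mean of $(v_t(G)-5/8)^2$ is at most $16/n$, where $v_t$ is the social belief. A large society forecasts almost perfectly, and it favors the true state in all but a fraction $O(1/n)$ of periods.

**Example 2. (A small crowd discards useful theories)** Signals $1$ and $2$ each occur about half of the time. State $1$ gives signal $2$ probability about $e^{-\Lambda}$, and state $2$ does the same to signal $1$. An equal mixture of these states forecasts perfectly. A third state gives both signals a moderately small probability, and mostly predicts a signal that hardly ever occurs.

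About once in $2^n$ periods nobody sees signal $1$, and state $1$ loses a factor of about $e^{-\Lambda}$. The same happens to state $2$. If $\Lambda2^{-n}$ is large enough, only the third state survives. Theorem 2 shows that no misinformation with $k=2$ defeats a substantially larger crowd in this way.

## 3 Model Setup

### 3.1 Learning

The model is Chen's, with the power-mean aggregator. The state space $\Theta$ is finite and the true state is $\theta^*$. There are $n\ge2$ individuals with weights $w_i>0$ that sum to one. Signal profiles are i.i.d. over time, with full support on a finite set $S_1\times\dots\times S_n$. Individual $i$'s signal has true distribution $P_i$. She perceives its distribution in state $\theta$ to be $\hat l_i(\cdot|\theta)>0$. Expectations are taken under the true distribution.

A belief $v\in\Delta(\Theta)$ gives individual $i$ the ***forecast***
$$q_i(s|v)=\sum_\theta v(\theta)\,\hat l_i(s|\theta).$$
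The initial social belief $v_1$ has full support, and

$$
\mu_{i,t}(\theta)=\frac{v_t(\theta)\,\hat l_i(s_{i,t}|\theta)}{q_i(s_{i,t}|v_t)},\qquad
v_{t+1}(\theta)\propto M_p\big(\mu_{1,t}(\theta),\dots,\mu_{n,t}(\theta)\big).\tag{1}
$$

Here $M_p(x)=(\sum_iw_ix_i^p)^{1/p}$ and $M_0(x)=\prod_ix_i^{w_i}$. Chen's ***weighted $p$-entropy*** is
$$
\mathcal D_p(\theta',\theta)=\mathbb E\log M_p\left(\Big(\frac{\hat l_i(s_i|\theta')}{\hat l_i(s_i|\theta)}\Big)_{i\le n}\right).
$$
Its set of minimizers is $\Theta_p=\{\theta:\mathcal D_p(\theta',\theta)\le0\text{ for all }\theta'\}$.

### 3.2 Forecast accuracy

The ***forecast loss*** extends the weighted relative entropy from states to beliefs:
$$
\mathcal R_i(v)=\mathbb E\log\frac{P_i(s_i)}{q_i(s_i|v)},\qquad \mathcal I(v)=\sum_iw_i\mathcal R_i(v).
$$
Let $\mathcal I_0=\min_\theta\mathcal I(\delta_\theta)$, where $\delta_\theta$ is the point mass on $\theta$. Perceptions are ***innocuous*** if $\theta^*$ uniquely minimizes $\mathcal R_i(\delta_\theta)$ for every $i$. In that case each individual learns $\theta^*$ alone (Berk, 1966), and the weighted loss from independent learning tends to $\mathcal I_0$.

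**Definition 1.** A ***best mixture*** is a minimizer $u$ of $\mathcal I$ on $\Delta(\Theta)$. The ***forecast error*** of a belief $v$ is
$$
h(v)=\sum_iw_ih_i(v),\qquad h_i(v)=1-\mathbb E\sqrt{\frac{q_i(s_i|v)}{q_i(s_i|u)}}.
$$

By strict convexity, all best mixtures give the same forecasts, so $h$ is well defined. If these forecasts are correct, $h_i(v)$ is the squared Hellinger distance between $q_i(\cdot|v)$ and $P_i$. In general it is the usual analogue for misspecified models (see Kleijn and van der Vaart, 2006).

Three parameters enter the bounds:

- $k$ is the number of states in the support of a fixed best mixture $u$;
- $\alpha=\max_iw_i$;
- $\Lambda\ge e$ is a number such that $\hat l_i(s|\theta)\le e^\Lambda\,\hat l_i(s|\theta')$ for all $i,s,\theta,\theta'$.

Lemma 2 shows that $0\le h\le1$ and that
$$2h(v)\le\mathcal I(v)-\mathcal I(u)\le2(\Lambda+2)h(v).\tag{2}$$

For a sequence $(x_t)$, I write $\overline{\operatorname{av}}\,x_t$ and $\underline{\operatorname{av}}\,x_t$ for the upper and lower limits of $T^{-1}\sum_{t\le T}x_t$.

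## 4 Discussion of Assumptions

**Forecasts and states.** Forecast accuracy is the relevant criterion when payoffs depend on observable outcomes. It differs from learning the state. In Example 1, an individual alone identifies the state and forecasts badly, while the crowd forecasts well and never becomes certain.

**Aggregation rule.** Chen restricts the aggregator only near extreme beliefs. Oscillating beliefs spend much of their time elsewhere, so I specify the rule on the whole simplex. Section 7 allows rules other than power means.

**Independence.** Section 5 allows correlation across individuals. Sections 6 to 8 assume independent signals. Some such assumption is needed, because identical individuals who always see the same signal behave like one Bayesian.

## 5 A Benchmark: The Best Single State

**Proposition 1. (Oscillation improves forecasts)**

*(i) If $0\le p\le1$, then $\overline{\operatorname{av}}\,\mathcal I(v_t)\le\mathcal I_0$ almost surely.*

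*(ii) If $0<p\le1$ and $\Theta_p=\emptyset$, there is $c>0$, independent of $v_1$, such that $\overline{\operatorname{av}}\,\mathcal I(v_t)\le\mathcal I_0-c$ almost surely.*

*(iii) For each $p\notin[0,1]$, there is a society with innocuous perceptions in which $\underline{\operatorname{av}}\,\mathcal I(v_t)>\mathcal I_0$ with positive probability.*

The hypothesis of (ii) is Chen's condition for oscillation. With innocuous perceptions, it implies both that society fails to learn the state and that it forecasts strictly better, on weighted average, than its members would alone. If the individuals are identical, each of them gains.

The reason is that $\log v_t(\theta)$ cannot rise forever. For $0\le p\le1$, its expected increment is at least $\mathcal I(v_t)-\mathcal I(\delta_\theta)$, the amount by which $\theta$ outpredicts society. When $p>0$, disagreement among individuals adds a further positive term. If disagreement persists, society must therefore outpredict $\theta$.

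## 6 Characterization of Forecast Errors

This section assumes DeGroot's rule and independent signals. Individuals may differ in both their true and their perceived signal distributions. The true distributions need not be mixtures of the perceived ones.

**Theorem 1. (Society approaches the best mixture)** *Almost surely,*

$$
\overline{\operatorname{av}}\,h(v_t)\ \le\ \sum_{\theta:\,u(\theta)>0}\min\left\{u(\theta),\ \frac{3\alpha}2+\Lambda\,u(\theta)\Big(1-\frac{u(\theta)}{n\alpha}\Big)^n\right\}\ \le\ k\alpha\Big(\log\Lambda+\frac32\Big).\tag{3}
$$

The bound does not depend on the total number of states or on how well they can be distinguished. If all individuals share a perception with signal set $S$, Carathéodory's theorem lets us take $k\le|S|$. The dependence on misinformation is weak: with equal weights and perceived likelihood ratios up to $10^{100}$, the error is at most $7k/n$.

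In Example 1 we can take $\Lambda=e$ and $k=2$, so the error is at most $5/n$. Squared total variation distance is at most $2h$. Hence $0.64\,(v(G)-5/8)^2\le2h(v)$, which gives the bound claimed there.

Let $\mathcal E_k(n,\Lambda)$ be the worst-case error with equal weights. Formally, it is the least number that almost surely bounds $\overline{\operatorname{av}}\,h(v_t)$ in every society with $n$ equally weighted individuals, log-likelihood ratios at most $\Lambda$, and a best mixture on at most $k$ states.

**Theorem 2. (The exact worst case)** *Fix $k\ge2$. Let $n\to\infty$, and let $\Lambda=\Lambda_n$ satisfy $\log\Lambda/\log\log n\to\infty$. Put $\gamma=1-\Lambda^{-1/n}$.*

*(i) If $\limsup\gamma<1/k$, then $\mathcal E_k(n,\Lambda)=(1+o(1))(k-1)\gamma$.*

*(ii) If $\liminf\gamma>1/k$, then $\mathcal E_k(n,\Lambda)\to1$.*

*Both values are asymptotically attained by identical individuals with innocuous perceptions whose social belief converges almost surely to $\delta_{\theta^*}$.*

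The boundary $\gamma=1/k$ is the critical size $n^*$ of the introduction. Across it, the worst-case error jumps from $1$ to $1-1/k$. When $n$ is much larger than $n^*$, part (i) gives $(1+o(1))(k-1)\log\Lambda/n$. By the last sentence of the theorem, the worst forecasts come from societies that display no group irrationality.

### 6.1 Proof sketch

**A finite crowd as a random sample.** Fix a state $\theta$ in the best mixture. Its probability is multiplied in each period by a weighted sum of $n$ independent terms. With equal weights, Lemma 3 compares this sum with one in which each individual contributes only with probability $u(\theta)$. The comparison bounds the expected growth of $\log v_t(\theta)$ by an expression that does not involve $n$, less two corrections. Sampling noise costs $3/(nu(\theta))$. The event that nobody contributes costs $2\Lambda(1-u(\theta))^n$.

**Which states can be lost.** The second cost is negligible when $u(\theta)$ exceeds $\gamma$ by a fixed factor. Dropping a lighter state from the argument costs at most its weight. If $\gamma<1/k$, at least one of the $k$ states is heavy, so about $(k-1)\gamma$ is lost at most. If $\gamma>1/k$, all of them can be light. A version of Example 2 shows that these losses occur.

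## 7 Which Aggregation Rules Are Wise?

Fix $\Theta$ with $|\Theta|\ge2$. An ***anonymous rule*** $\Phi$ maps each finitely supported distribution over full-support beliefs to a full-support belief. Society uses
$$v_{t+1}=\Phi\Big(\frac1n\sum_i\delta_{\mu_{i,t}}\Big).$$
The rule is ***continuous*** if, for each finite set $S$, the belief $\Phi(\sum_{s\in S}\tau_s\delta_{\mu^s})$ is continuous in the positive probabilities $\tau_s$ and the beliefs $\mu^s$. All equally weighted power means are examples.

**Definition 2.** $\Phi$ is ***wise*** if $\mathbb E[\overline{\operatorname{av}}\,h(v_t)]\to0$ as $n\to\infty$ whenever the individuals have i.i.d. signals and a common innocuous perception, whatever the true state.

**Proposition 2. (Uniqueness of DeGroot's rule)** *A continuous anonymous rule is wise if and only if it is the arithmetic mean.*

If the current belief forecasts correctly, the average posterior in a large society is close to that belief. A wise rule must leave such a belief in place. Every distribution of posteriors can arise in this way, so the rule must return the average.

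## 8 Extension: Networks without Consensus

Now let each individual hold her own belief $v_{i,t}$, initially of full support. She updates it by Bayes' rule to $\mu_{i,t}$ and then listens once to her neighbors:
$$v_{i,t+1}=\sum_ja_{ij}\mu_{j,t}.$$
The matrix $A=(a_{ij})$ is stochastic and irreducible, and $w$ is its stationary distribution. Signals are independent. I assume that one belief $u$ minimizes every $\mathcal R_i$. This holds if the individuals are identical, or if some belief makes all their forecasts correct. Define
$$
H_t=\sum_iw_ih_i(v_{i,t}),\qquad \kappa(A)=\sum_iw_i\max_ja_{ij},\qquad\chi(A)=\sum_iw_i\sum_ja_{ij}^2.
$$

**Theorem 3. (Wisdom on networks)**

*(i) Almost surely, $\overline{\operatorname{av}}\,H_t\le k\min\big\{\Lambda\,\kappa(A),\ (\log\Lambda+\tfrac32)\max_{i,j}a_{ij}\big\}$.*

*(ii) Suppose that the individuals share a signal distribution $P$ and a perception $\hat l$, that the vectors $\hat l(\cdot|\theta)$ are linearly independent, and that $u$ is not a point mass. Then $\underline{\operatorname{av}}\,H_t\ge c\,\chi(A)$ almost surely, where $c>0$ depends only on $P$ and $\hat l$.*

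Jensen's inequality gives $\kappa^2\le\chi\le\kappa$. Consider also a connected undirected graph in which $i$ gives equal weight to her $d_i$ neighbors, herself included. There $w_i\propto d_i$, so $\kappa=\chi=1/\bar d$, where $\bar d$ is the average degree.

**Corollary 1.** *Fix $P$ and $\hat l$ as in Theorem 3(ii). The long-run error vanishes along a sequence of networks if and only if $\kappa(A)\to0$. On undirected graphs with equal weights, it lies between $c/\bar d$ and $k\Lambda/\bar d$.*

Golub and Jackson (2010) show that a society averaging one-time signals is wise exactly when $\max_iw_i\to0$. Since $w_j=\sum_iw_ia_{ij}\le\kappa(A)$, the condition here is stronger. A large ring is wise in their sense, but its forecast error in Example 1 stays bounded away from zero.

## 9 Related Literature

The first related literature is on non-Bayesian social learning. The model, the weighted $p$-entropy and group irrationality are due to Chen (2024), and the example for $p<0$ in Proposition 1 adapts his Example 10. With correct perceptions, Jadbabaie et al. (2012) and Molavi et al. (2018) give conditions for learning the state. Kayaalp et al. (2022) study the network rule of Section 8 and find that log-linear pooling learns faster than linear pooling. The present results rank the two rules in the opposite order for forecasting under misspecification.

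Razafindralambo et al. (2026) show that a single power-mean pooling of predictions is guaranteed to match the average log-likelihood exactly for degrees in $[0,1]$. Proposition 1(i) combines their one-step inequality with the standard potential argument of online learning. The additions are the strict gain in part (ii) and its link to the weighted $p$-entropy.

The second literature is on learning mixtures. The closest paper in its message is Bervoets, Faure and Renou (2025). They show that a single agent who underreacts to data converges to the best mixture when her updating weight decays suitably, and approaches it as a constant weight tends to zero. Her rule is Newton's (2002) predictive recursion. Orseau, Lattimore and Legg (2017) prove regret bounds for it that do not depend on likelihood ratios. That rule retains a fraction of the old belief, so no state can collapse in one period. Here nobody underreacts, and one period can cost a state a factor $e^{-\Lambda}$. Theorem 2 shows that no nontrivial bound free of $\Lambda$ exists, and identifies the exact dependence.

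With infinitely many individuals, DeGroot's rule becomes the EM iteration for mixture weights, analyzed by Cover (1984) and Csiszár and Tusnády (1984). I take the potential $\sum_\theta u(\theta)\log v(\theta)$ from that literature. With $n$ individuals it is mini-batch EM with step size one, whereas standard convergence results for online EM use vanishing step sizes (Cappé and Moulines, 2009). The binomial comparison in Lemma 3 is in the spirit of Hoeffding (1956). Proposition 2 uses the familiar construction of signals from a distribution of posteriors (Kamenica and Gentzkow, 2011). To my knowledge, the finite-crowd bound, the exact worst case, and the characterizations of wise rules and networks are new.

## 10 Conclusion

For degrees in $(0,1]$, the oscillation identified by the weighted $p$-entropy improves society's forecasts. Under DeGroot's rule, a large crowd in effect replaces its model by the convex hull of that model, although no member ever considers a mixture. The required group size grows only doubly logarithmically with the perceived likelihood ratios. Two cases remain open: the worst-case error when $\gamma\to1/k$, and networks whose members have different best mixtures.

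## A Proofs

Write $\mathbb E_t$ for the expectation conditional on the signals before period $t$.

### A.1 Auxiliary results

**Lemma 1.** *(a) Let $\Psi_t\le0$ be determined by the signals before period $t$, and let $\Psi_{t+1}-\mathbb E_t\Psi_{t+1}$ be uniformly bounded. Then $\overline{\operatorname{av}}\,(\mathbb E_t\Psi_{t+1}-\Psi_t)\le0$ almost surely.*

*(b) Let $J\ge0$ and $G$ be continuous on a compact set, with $G>0$ wherever $J=0$. Then $J+\eta G\ge c$ for some $\eta,c>0$.*

*Proof.* (a) The sum of the first $T$ terms is
$$\Psi_{T+1}-\Psi_1-\sum_{t\le T}(\Psi_{t+1}-\mathbb E_t\Psi_{t+1}).$$
The last sum is $o(T)$ by the strong law for bounded martingale differences.

(b) On the compact set $\{G\le0\}$, the function $J$ is bounded away from zero. So for small $\eta>0$, the continuous function $J+\eta G$ is positive everywhere. □

Define
$$r_i(\theta)=\frac{\hat l_i(s_i|\theta)}{q_i(s_i|u)},\qquad Y_i=\frac{q_i(s_i|u)}{q_i(s_i|v)}\in[e^{-\Lambda},e^\Lambda].$$
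Note that $\sum_\theta u(\theta)r_i(\theta)=1$.

**Lemma 2.** *For every $\theta$, we have $\sum_iw_i\mathbb Er_i(\theta)\le1$, with equality if $u(\theta)>0$. Moreover, $0\le h\le1$ and (2) holds.*

*Proof.* The derivative of $\mathcal I$ at $u$ in the direction $\delta_\theta-u$ is $1-\sum_iw_i\mathbb Er_i(\theta)$. These derivatives are nonnegative and their $u$-average is zero. This proves the first claim.

Put $x_i=Y_i^{-1/2}$. Since $x_i^2=\sum_\theta v(\theta)r_i(\theta)$, we have $\sum_iw_i\mathbb Ex_i^2\le1$. Therefore
$$\sum_iw_i\,\mathbb E(1-x_i)^2\le2h(v).\tag{4}$$
So $h\ge0$, and $h\le1$ is immediate. For $x\ge e^{-\Lambda/2}$,
$$2(1-x)\le-2\log x\le2(1-x)+(1+\Lambda)(1-x)^2.$$
For $x\ge1$ the upper bound follows from Taylor's theorem. For $x<1$ it follows from
$$x-1-\log x=\sum_{j\ge2}\frac{(1-x)^j}{j}\le(1-x)^2\Big(\frac12+\log\frac1x\Big).$$
Since $\mathcal I(v)-\mathcal I(u)=-2\sum_iw_i\mathbb E\log x_i$, inequality (4) now gives (2). □

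**Lemma 3. (Binomial comparison)** *Let $(z_j,y_j)$, $j=1,\dots,n$, be independent pairs taking finitely many values, with $0\le z_j\le1/N$, $y_j>0$ and $\sum_j\mathbb Ez_j=1$. Put*
$$R=\sum_jz_jy_j,\qquad m=\sum_j\mathbb E[z_j\log y_j].$$
*If $R\ge e^{m-b}$ surely, then*
$$\mathbb E\log R\ \ge\ m-\frac3N-b\Big(1-\frac Nn\Big)^n.$$

*Proof.* Dividing each $y_j$ by $e^m$, we may assume $m=0$. The hypotheses imply $N\le n$. Define the probability measure $Q(C)=\sum_j\mathbb E[z_j\mathbf 1\{y_j\in C\}]$, which satisfies $\int\log y\,dQ=0$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $Q$. Let $M$ be an independent Binomial$(n,N/n)$ variable, and let $W=\xi_1+\dots+\xi_M$.

Since $Nz_j\in[0,1]$, convexity gives, for $x>0$,
$$e^{-xNz_jy_j}\le1-Nz_j(1-e^{-xy_j}).$$
By independence and the AM–GM inequality,
$$
\mathbb Ee^{-xNR}\le\prod_j\Big(1-N\,\mathbb E[z_j(1-e^{-xy_j})]\Big)\le\Big(1-\frac Nn\int(1-e^{-xy})\,dQ\Big)^n=\mathbb Ee^{-xW}.
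$$
The identity $\log a=\int_0^\infty(e^{-x}-e^{-ax})\,dx/x$ then yields
$$\mathbb E\log(NR+e^{-b})\ge\mathbb E\log(W+e^{-b}).$$

The left side is at most $\log(N+1)+\mathbb E\log R$. On the right, the logarithm equals $-b$ when $M=0$. When $M\ge1$, it is at least $\log M+M^{-1}\sum_{l\le M}\log\xi_l$, whose mean given $M$ is $\log M$. Hence
$$\mathbb E\log R\ge\mathbb E\log\max(M,1)-\log(N+1)-b\,\mathbb P(M=0).$$

Finally, $\log\max(M,1)\ge\log(M+1)-2/(M+1)$, and
$$\mathbb E\frac1{M+1}=\frac{1-(1-N/n)^{n+1}}{(n+1)N/n}\le\frac1N.$$
By Jensen's inequality, $\mathbb E\log(M+1)\ge\log N\ge\log(N+1)-1/N$. Combining these bounds proves the lemma. □

### A.2 Proof of Proposition 1

Let $X_i(\theta)=\hat l_i(s_i|\theta)/q_i(s_i|v)$. At belief $v$, rule (1) multiplies $v(\theta)$ by $M_p(X(\theta))/Z$, where $Z=\sum_{\theta}v(\theta)M_p(X(\theta))$. Define
$$G_\theta(v)=\mathbb E\log M_p(X(\theta)),\qquad g_\theta(v)=G_\theta(v)-\mathbb E\log Z.$$
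Both functions are continuous on the closed simplex. Lemma 1(a), applied to $\log v_t(\theta)$, gives
$$\overline{\operatorname{av}}\,g_\theta(v_t)\le0\quad\text{almost surely.}\tag{5}$$

(i) Choose $\theta_0$ with $\mathcal I(\delta_{\theta_0})=\mathcal I_0$. Since $p\le1$, we have $M_p\le M_1$, so $Z\le1$ and $G_\theta\le g_\theta$. Since $p\ge0$,
$$J(v):=\mathbb E\log\frac{M_p(X(\theta_0))}{M_0(X(\theta_0))}\ge0.$$
Also $\mathbb E\log M_0(X(\theta_0))=\mathcal I(v)-\mathcal I_0$. Thus $\mathcal I-\mathcal I_0\le g_{\theta_0}-J$, and (5) proves the claim.

(ii) Choose $\theta'$ with $\mathcal D_p(\theta',\theta_0)>0$. Suppose that $J(v)=0$. As $p>0$, the numbers $X_1(\theta_0),\dots,X_n(\theta_0)$ agree at every signal profile. Each depends on a different coordinate and $n\ge2$, so they all equal one constant. That constant is $1$, because $\hat l_i(\cdot|\theta_0)$ and $q_i(\cdot|v)$ both sum to one. Hence $G_{\theta'}(v)=\mathcal D_p(\theta',\theta_0)>0$.

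Lemma 1(b) gives $J+\eta G_{\theta'}\ge c>0$. Therefore $\mathcal I-\mathcal I_0\le g_{\theta_0}+\eta g_{\theta'}-c$, and (5) applies again.

(iii) Use the states and true signals of Example 1, with equal weights.

For $p>1$, let perceptions be correct, so that $\mathcal I_0=0$ and $\mathcal I$ vanishes only at $\delta_G$. The likelihood ratio $L$ of $B$ to $G$ is nonconstant with mean one. As $n\to\infty$,
$$g_B(\delta_G)=\mathcal D_p(B,G)\to p^{-1}\log\mathbb EL^p>0.$$
For large $n$, Lemma 1(b) gives $\mathcal I+\eta g_B\ge c>0$. By (5), $\underline{\operatorname{av}}\,\mathcal I(v_t)\ge c$.

For $p<0$, take $n=2$. Let the perceived likelihood ratio $\rho_i$ of $G$ to $B$ be $e^{\ell}$ after $g$ and $e^{-\ell}$ after $b$. This perception is innocuous for every $\ell>0$. As $v\to\delta_B$, the increment of $\log(v(G)/v(B))$ tends to $\log M_p(\rho_1,\rho_2)$. So, while the log odds are below some threshold, the increment is at most
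$$\min_i\log\rho_i+\frac{\log2}{|p|}+1.$$
These bounds are i.i.d. over time, with mean $-7\ell/25+(\log2)/|p|+1$, which is negative for large $\ell$. A finite run of unanimous $b$ signals takes the log odds below the threshold. With positive probability, the bounding random walk then never rises above its starting point and tends to $-\infty$. On this event $\mathcal I(v_t)\to\mathcal I(\delta_B)>\mathcal I_0$. □

### A.3 Proof of Theorem 1

For $p=1$ we have $Z=1$, so $g_\theta(v)=\mathbb E\log\sum_iw_ir_i(\theta)Y_i$. Fix $\theta$ with $u(\theta)>0$. Apply Lemma 3 with
$$z_i=w_ir_i(\theta),\qquad y_i=Y_i,\qquad N=u(\theta)/\alpha.$$
We have $z_i\le1/N$ because $u(\theta)r_i(\theta)\le1$, and $\sum_i\mathbb Ez_i=1$ by Lemma 2. Since $r_i(\theta)Y_i\ge e^{-\Lambda}$ and $m\le\Lambda$, we may take $b=2\Lambda$. Thus
$$
u(\theta)g_\theta(v)\ge\sum_iw_i\,\mathbb E[u(\theta)r_i(\theta)\log Y_i]-2e_\theta,\tag{6}
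$$
where $e_\theta=\frac{3\alpha}2+\Lambda u(\theta)\big(1-\frac{u(\theta)}{n\alpha}\big)^n$.

Let $C$ be any subset of the support of $u$, and put $\beta_i=\sum_{\theta\in C}u(\theta)r_i(\theta)\in[0,1]$. By Lemma 2, $\sum_iw_i\mathbb E\beta_i=u(C)$. Moreover,
$$
\beta_i\log Y_i\ge2\beta_i(1-Y_i^{-1/2})\ge2(1-Y_i^{-1/2})-2(1-\beta_i).\tag{7}
$$
Summing (6) over $C$ and using (7) gives
$$\sum_{\theta\in C}u(\theta)g_\theta(v)\ge2h(v)-2(1-u(C))-2\sum_{\theta\in C}e_\theta.$$
By (5), $\overline{\operatorname{av}}\,h(v_t)\le1-u(C)+\sum_{\theta\in C}e_\theta$. The choice $C=\{\theta:e_\theta<u(\theta)\}$ gives the first inequality in (3).

For the second, consider one state. If $N\le\log\Lambda$, then $u(\theta)\le\alpha\log\Lambda$. Otherwise $N>\log\Lambda\ge1$. Since $xe^{-x}$ decreases for $x\ge1$,
$$e_\theta\le\tfrac32\alpha+\alpha\Lambda Ne^{-N}\le\alpha\big(\tfrac32+\log\Lambda\big).\qquad\square$$

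### A.4 Proof of Theorem 2

The hypotheses imply $\Lambda\to\infty$, $n\gamma\to\infty$ and $\log n=\Lambda^{o(1)}$. Recall that $(1-\gamma)^n=1/\Lambda$.

**Upper bound.** In case (ii), use $h\le1$. In case (i), fix a small $\eta>0$ such that $(1+\eta)\gamma\le1/k$ for large $n$. Suppose $u(\theta)=x\gamma$ with $x\ge1+\eta$. Bernoulli's inequality gives $1-x\gamma\le(1-\gamma)^x$, so
$$
e_\theta\le\frac3{2n}+\gamma x\Lambda^{1-x}\le\frac3{2n}+\gamma(1+\eta)\Lambda^{-\eta}=o(\gamma),
$$
uniformly over societies. This applies to the heaviest state, whose weight is at least $1/k$. Any state to which it does not apply contributes at most $(1+\eta)\gamma$ to (3). Hence
$$\mathcal E_k(n,\Lambda)\le(k-1)(1+\eta)\gamma+o(\gamma),$$
and $\eta$ can be arbitrarily small.

**Lower bound: construction.** Let both the states and the signals be $\{0,1,\dots,k\}$, with $\theta^*=0$. Put $\varepsilon=1/(e^\Lambda+k)$ and $\zeta=n^{-2}$, so that $\varepsilon=o(\zeta^2)$. For $\theta\ge1$, let
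$$\hat l(\theta|\theta)=1-k\varepsilon,\qquad\hat l(s|\theta)=\varepsilon\quad(s\ne\theta).$$
Signals are i.i.d. with law $P=q(\cdot|u)$, for a belief $u$ on $\{1,\dots,k\}$ specified below. Thus $u$ is a best mixture, and $P(s)\le u(s)+\varepsilon$.

- *Case (i).* Fix $\eta\in(0,1)$. Call states $1,\dots,k-1$ *light* and give each of them weight $u(\theta)=(1-\eta)\gamma$. Give state $k$ the remaining weight. Set $\hat l(s|0)=\zeta$ for $1\le s<k$, and $\hat l(k|0)=P(k)+\zeta$.
- *Case (ii).* Fix $\eta\in(0,1)$ with $1/k\le(1-\eta)\gamma$ for large $n$. Call all of $1,\dots,k$ light and give each weight $1/k$. Set $\hat l(s|0)=\zeta$ for $s\ge1$.

In both cases $\hat l(0|0)$ is the remaining probability. It is at least $\zeta$ for large $n$, because $n\gamma\to\infty$. All perceived probabilities then lie in $[\varepsilon,1-k\varepsilon]=[\varepsilon,e^\Lambda\varepsilon]$, as required.

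**The light states vanish.** Put $o_t(\theta)=v_t(\theta)/v_t(0)$ and $\rho_\theta(s)=\hat l(s|\theta)/\hat l(s|0)$. By (1),
$$
\frac{o_{t+1}(\theta)}{o_t(\theta)}=\frac{\sum_i\omega_i\,\rho_\theta(s_{i,t})}{\sum_i\omega_i},\qquad\omega_i=\Big(1+\sum_{\theta'\ge1}o_t(\theta')\rho_{\theta'}(s_{i,t})\Big)^{-1}.\tag{8}
$$
Let $\theta$ be light. The ratio in (8) is at most $\max_i\rho_\theta(s_{i,t})$. This maximum is always at most $1/\zeta$, and it is at most $e^{-\Lambda}/\zeta$ if nobody sees signal $\theta$.

For large $n$ we have $P(\theta)\le(1-\eta/2)\gamma$. Bernoulli's inequality then gives $1-P(\theta)\ge(1-\gamma)^{1-\eta/2}$. Hence, for large $n$,
$$
\mathbb E\log\max_i\rho_\theta(s_i)\le2\log n-\Lambda(1-P(\theta))^n\le2\log n-\Lambda^{\eta/2}<0.\tag{9}
$$
By the strong law, $o_t(\theta)\to0$ almost surely.

**State $k$ vanishes in case (i).** Let
$$d_t=\zeta^{-1}\sum_{\theta\text{ light}}o_t(\theta),\qquad\omega_i'=\big(1+o_t(k)\rho_k(s_{i,t})\big)^{-1}.$$
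Then $d_t\to0$ and $\omega_i'/(1+d_t)\le\omega_i\le\omega_i'$. The weight $\omega'_i$ is a decreasing function of $\rho_k(s_{i,t})$. Chebyshev's sum inequality and (8) therefore give
$$\frac{o_{t+1}(k)}{o_t(k)}\le(1+d_t)\,\frac1n\sum_i\rho_k(s_{i,t}).$$
Furthermore,
$$\mathbb E\rho_k\le\frac{P(k)}{P(k)+\zeta}+\frac\varepsilon\zeta\le1-\zeta+\frac\varepsilon\zeta<1.\tag{10}$$
Jensen's inequality and the strong law give $o_t(k)\to0$ almost surely.

**The resulting error.** In both cases $v_t\to\delta_0$ almost surely. By (9) and (10), $\mathbb E\log\rho_\theta<0$ for all $\theta\ne0$, so the perception is innocuous. The long-run error is
$$h(\delta_0)=1-\sum_s\sqrt{P(s)\,\hat l(s|0)}.$$
In case (ii), the sum is at most $\sqrt\varepsilon+k/n$, which tends to zero. In case (i), it is at most
$$\sqrt\varepsilon+\frac{k-1}n+P(k)+\zeta\le1-(1-\eta)(k-1)\gamma+O(1/n).$$
Since $1/n=o(\gamma)$ and $\eta$ is arbitrary, the lower bounds follow. □

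### A.5 Proof of Proposition 2

The arithmetic mean is wise by Theorem 1. Conversely, let $\Phi$ be wise. Take a distribution $\pi=\sum_{s\in S}\tau_s\delta_{\mu^s}$ with mean $u$. By splitting atoms, we may assume $|S|\ge|\Theta|$. Define
$$P(s)=\tau_s,\qquad\hat l(s|\theta)=\tau_s\,\mu^s(\theta)/u(\theta).$$
Then $q(\cdot|u)=P$, and signal $s$ moves the belief $u$ to $\mu^s$.

Assume first that the $\mu^s$ span $\mathbb R^\Theta$, and that the numbers
$$\mathcal R_i(\delta_\theta)=\log u(\theta)-\sum_s\tau_s\log\mu^s(\theta)$$
are distinct across $\theta$. Take their minimizer as the true state, so that $\hat l$ is innocuous. The spanning condition makes $v\mapsto q(\cdot|v)$ injective, so $h$ vanishes only at $u$.

Suppose $\Phi(\pi)\ne u$. By continuity, there is an open neighborhood $U$ of $u$ such that $v_{t+1}\notin U$ whenever $v_t\in U$ and the empirical frequencies of the period-$t$ signals are close enough to $\tau$. For large $n$, the frequencies are that close with probability at least $1/2$, independently of $v_t$. Hence
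$$\mathbb P(v_t\notin U)+\mathbb P(v_{t+1}\notin U)\ge\tfrac12\quad\text{for all }t.$$
Outside $U$ we have $h\ge c>0$, with $c$ independent of $n$. The reverse Fatou lemma gives $\mathbb E[\overline{\operatorname{av}}\,h(v_t)]\ge c/4$, which contradicts wisdom. So $\Phi(\pi)=u$.

The two assumptions hold on a dense set of parameters. Spanning is an open dense condition. Each difference $\mathcal R_i(\delta_\theta)-\mathcal R_i(\delta_{\theta'})$ is real analytic on the connected parameter set. It is not identically zero, since it diverges when one $\mu^s(\theta)$ tends to zero and all other entries stay bounded away from zero. Its zero set is therefore closed and nowhere dense. By continuity, $\Phi(\pi)$ is the mean of $\pi$ for every $\pi$. □

### A.6 Proof of Theorem 3

(i) Put $Y_j=q_j(s_{j,t}|u)/q_j(s_{j,t}|v_{j,t})$ and $\alpha_i=\max_ja_{ij}$. Since $u$ minimizes each $\mathcal R_j$, Lemma 2 applies to each individual separately. In particular, $\mathbb Er_j(\theta)=1$ for $\theta$ in the support of $u$.

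Fix such a $\theta$ and an individual $i$. Conditionally on the past, apply Lemma 3 with
$$z_j=a_{ij}r_j(\theta),\qquad y_j=v_{j,t}(\theta)Y_j,\qquad N=u(\theta)/\alpha_i.$$
Then $R=v_{i,t+1}(\theta)$ and
$$m=\sum_ja_{ij}\big(\log v_{j,t}(\theta)+\mathbb E_t[r_j(\theta)\log Y_j]\big).$$
The ratio $R/\sum_ja_{ij}v_{j,t}(\theta)$ lies in $[e^{-\Lambda},e^\Lambda]$. By AM–GM,
$$R\ge e^{-\Lambda}\prod_jv_{j,t}(\theta)^{a_{ij}}\ge e^{m-2\Lambda},$$
so again $b=2\Lambda$.

For a subset $C$ of the support of $u$, let
$$\Psi_t=\sum_{\theta\in C}u(\theta)\sum_iw_i\log v_{i,t}(\theta).$$
The bound on the ratio gives $|\Psi_{t+1}-\mathbb E_t\Psi_{t+1}|\le2\Lambda$. Multiply the conclusion of Lemma 3 by $w_iu(\theta)$ and sum over $i$ and $\theta\in C$. Using $wA=w$ and (7), we obtain
$$
\mathbb E_t\Psi_{t+1}-\Psi_t\ge2H_t-2(1-u(C))-2\sum_{\theta\in C}\sum_iw_i\Big(\frac{3\alpha_i}2+\Lambda u(\theta)e^{-u(\theta)/\alpha_i}\Big).
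$$
Now apply Lemma 1(a). If $C$ is the whole support, the inequality $xe^{-x/\alpha_i}\le\alpha_i/e$ gives
$$\overline{\operatorname{av}}\,H_t\le k\,\kappa(A)\big(\tfrac32+\Lambda/e\big)\le k\Lambda\,\kappa(A).$$
For the other bound, replace each $\alpha_i$ by $\bar\alpha=\max_i\alpha_i$, which only enlarges the error terms. Take $C=\{\theta:u(\theta)>\bar\alpha\log\Lambda\}$ and conclude as in Appendix A.3.

(ii) All the $h_i$ now equal $h$. Fix $\theta$ with $u(\theta)>0$. By (4),
$$2h(v)\ge\tfrac14\min_sP(s)\sum_s\big(q(s|v)-q(s|u)\big)^2.$$
Linear independence then gives $h(v)\ge c_1\|v-u\|_2^2$ for some $c_1>0$.

Let $\sigma^2(v)$ be the variance, under $P$, of the posterior probability of $\theta$ starting from belief $v$. If $\sigma^2(u)=0$, then $\hat l(\cdot|\theta)=q(\cdot|u)$. This contradicts linear independence, because $u\ne\delta_\theta$. Thus the continuous function $\sigma^2+h$ is positive on the simplex, and it has a minimum $c_2>0$. By independence of the signals,
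$$
\begin{aligned}
\mathbb E_th(v_{i,t+1})&\ge c_1\operatorname{Var}_t\big(v_{i,t+1}(\theta)\big)=c_1\sum_ja_{ij}^2\,\sigma^2(v_{j,t})\\
&\ge c_1c_2\sum_ja_{ij}^2-c_1\sum_ja_{ij}\,h(v_{j,t}).
\end{aligned}
$$
Averaging with weights $w_i$ gives $\mathbb E_tH_{t+1}+c_1H_t\ge c_1c_2\,\chi(A)$. The strong law for bounded martingale differences yields
$$\underline{\operatorname{av}}\,H_t\ge\frac{c_1c_2}{1+c_1}\,\chi(A)\quad\text{almost surely.}\qquad\square$$
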